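# APPROXIMATE VALUE ITERATION WITHOUT THE CURSE OF DIMENSIONALITY FOR STABLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_p$ analysis of Approximate Value Iteration (AVI) guarantees a good policy when the regression errors are small and the concentration coefficients are moderate. In high dimension, neither condition can usually be checked.

We prove that stability of the dynamics can replace both. Consider a system $x_{t+1}=g_{a_t}(x_t)+\zeta_t$ in $\mathbb R^d$, with Gaussian noise, finitely many actions and nonlinear contracting maps $g_a$, possibly coupled to a finite set of modes. For a fixed contraction rate and a fixed number of actions and successor modes, a multilevel form of AVI controls this system $\varepsilon$-optimally in time polynomial in the dimension, the horizon, $1/\varepsilon$, the number of modes and the signal-to-noise ratio. The reward is an arbitrary bounded measurable function, and nothing is assumed about the value function.

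The proof rests on a general performance bound which asks the regression only for a fixed *relative* accuracy in $L_2$-norm. We also show that the cost becomes exponential when the maps are merely non-expansive.

**Key words.** Markov Decision Processes, Dynamic programming, Curse of dimensionality, Function approximation, Multilevel Monte Carlo

**AMS subject classifications.** 90C39, 90C40, 93E20, 65C05, 68Q25.

## 1. Introduction

We study the cost of controlling near-optimally a discounted *Markov Decision Process* (MDP) whose state has many coordinates.

**Approximate Value Iteration** (AVI) replaces each Bellman backup by a fit computed with a *Supervised Learning* (SL) algorithm. Munos [13] showed that fits of accuracy $\varepsilon$ in a weighted norm $L_{p,\mu}$ lead to an asymptotic loss of at most $2\gamma(1-\gamma)^{-2}C^{1/p}\varepsilon$. The *concentration coefficient* $C$ is either $C(\mu)$, the largest density of a transition with respect to $\mu$, or a discounted average of the largest densities $c(m)$ of the $m$-step distributions. He related these coefficients to the top-Lyapunov exponent, and asked for classes of problems in which they can be evaluated.

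Behind this question lies a larger one: for which dynamics do sampling and regression actually solve the problem at a cost polynomial in the dimension? A bound on the coefficients does not settle it, because the fits must also be accurate. The finite-sample theory [14] leaves this accuracy as an assumption on the function space.

The purpose of this paper is to prove that **stable dynamics with additive Gaussian noise suffice**. The simplest case of our main result (Theorem 5.2) concerns the systems

$$x_{t+1}=g_{a_t}(x_t)+\zeta_t,\qquad \zeta_t\sim\mathcal N(0,I_d), \tag{1.1}$$

where each $g_a$ is $\lambda$-Lipschitz, $\lambda<1$, and bounded by $R$ in Euclidean norm. Fix $\lambda$ and the number of actions. Then, for any bounded measurable reward and any initial state, $\varepsilon$-optimal control takes a number of operations polynomial in $d$, $R$, $1/(1-\gamma)$ and $1/\varepsilon$. The theorem also allows a finite component, such as an inventory level or the age of a machine, which interacts with $x_t$ and need not forget its past. To our knowledge, no such bound was known even for two actions and affine maps.

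Earlier methods are polynomial in the dimension or in the horizon, but in both only under severe restrictions. Deterministic algorithms need a time exponential in $d$ on general smooth problems [6]. The random grid of Rust [17] is polynomial when the transition densities are polynomially bounded. Bray [5] proved that this forces all but $O(\log d)$ coordinates to be nearly independent of the past. In (1.1) every coordinate may be persistent. For instance, if $g_a(x)$ is $\lambda$ times the projection of $x$ onto $[-1,1]^d$, then for every $\mu$

$$C(\mu)\ \ge\ \int\sup_x p(x,a,y)\,dy=\big(1+2\lambda/\sqrt{2\pi}\big)^d .$$

Weighted meshes cover Gaussian transitions, at a cost polynomial in the horizon with a degree linear in $d$ [3]. Sparse sampling [10] and the multilevel fixed-point method of Beck, Jentzen, Kleinberg and Kruse [2] avoid the curse of dimensionality, but their exponents diverge as $\gamma\to1$. For general dynamics such growth is unavoidable [10, 19]; see also [20] on the role of noise.

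Two ideas lead to the result. The first is that **the regression does not have to be accurate**. We write the value function as a sum of increments of geometrically decreasing size. Large increments are recomputed by simulation when needed, and small ones are read from stored fits. If each fit removes a fixed fraction of its increment, the error decreases geometrically with the depth of simulation, at a rate independent of $\gamma$. The same hypothesis bounds the propagation of errors, so no multi-step concentration coefficient is needed.

The second idea produces such fits. A stable state is nearly a Lipschitz function of the last few disturbances, which are Gaussian. We therefore regress on polynomials of fixed degree in these disturbances. The fits then depend on the recorded disturbances, and the noise of the system does not smooth this dependence. We restore the smoothing by letting the controller *resample its record of the past while keeping the present state fixed*. The gain holds only in mean square, which is why the passage from $L_\infty$ to $L_p$ made in [13] is essential here.

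Several tools are borrowed. The telescoping estimator comes from multilevel Monte Carlo [9, 8], in the recursive form of [2]. Treating a few slow directions globally and the rest by local iteration is the principle of two-grid and aggregation methods [1, 4]. Lemma 3.1 adapts the componentwise bounds of [13], and Lemma 4.1 follows the pattern of Doeblin and Fortet [7]. Deducing low-degree approximation from stability under noise is standard in learning theory [11], where the term "weak learner" also originates [18]. Our resampling step is a proximal sampler [12], although we never need it to mix. Tables indexed by a window of sampled disturbances appear in [16] for windows of fixed length. Our window has logarithmic length, so such a table would not have polynomial size.

Section 2 defines weak learners. Section 3 presents the algorithm and a componentwise bound, from which Section 4 derives the general $L_2$ result. Section 5 proves the main theorem, and Section 6 gives lower bounds.

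**Preliminaries.** In Sections 2–4 the state space is $X=S\times\Omega$, where $S$ is a finite set of *modes* and $\Omega$ is a standard Borel space with a probability measure $\mu$. The action set $A$ is finite, and $P_a$ is the transition kernel of action $a$. All functions are measurable. We normalize the rewards by $0\le r(x,a)\le1-\gamma$, so values lie in $[0,1]$, and we write $H:=1/(1-\gamma)$.

Set $Pu(x,a):=P_au(x)$ and $\mathcal TV:=\max_a(r+\gamma PV)$. The optimal value $V^*$ is the fixed point of $\mathcal T$, and $Q^*:=r+\gamma PV^*$. The operator

$$P_*u:=\max_aP_a|u|$$

is monotone and subadditive on non-negative functions, and it preserves constants. We use the norms

$$\|u\|_p:=\max_{s\in S}\|u(s,\cdot)\|_{p,\mu},\qquad \|Q\|_p:=\big\|\max_a|Q(\cdot,a)|\big\|_p$$

for functions on $X$ and on $X\times A$. We assume a *one-step* concentration bound: for some $\Lambda\ge1$ and all $u$,

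$$\|P_*u\|_1\le\Lambda\|u\|_1. \tag{1.2}$$

With one mode, the best $\Lambda$ is the coefficient $c(1)$ of [13] for the initial distribution $\mu$. By itself, (1.2) gives only $c(m)\le\Lambda^m$.

A *sampler* $U$ is a randomized procedure that returns a real number $U(x)$ on input $x$, using fresh randomness at each call. We write $\bar U(x):=\mathbb E\,U(x)$ and $\langle U\rangle(x):=(\mathbb E\,U(x)^2)^{1/2}$.

## 2. Weak learners

The SL algorithm is asked for an error proportional to the size of its target.

DEFINITION 2.1. *Let $0\le\eta<1$ and $b\ge1$. An $(\eta,b)$-**weak learner** receives a scale $h\in(0,1]$, a confidence parameter $\delta\in(0,1)$, and a sampler $U$ on $X$ with $|U|\le1$. It returns a sampler $f$ on $X\times A$. If $\|\langle U\rangle\|_2\le h$, then with probability at least $1-\delta$,*

$$\|P\bar U-\bar f\|_2\le\eta h,\qquad \|\langle f\rangle\|_4\le bh. \tag{2.1}$$

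Our weak learners are linear regressions on post-decision states. Let $Z=S\times\Omega'$, with a probability measure $\mu'$ on $\Omega'$ and norms defined as on $X$. Suppose that $P_a=D_aK$. The *decision kernel* $D_a$ goes from $X$ to $Z$. The *noise kernel* $K$ goes from $Z$ to $X$, keeps the mode, and carries $\mu'$ to $\mu$ in each mode.

Write $D_*v:=\max_aD_a|v|$. Let $\mathcal F\subset L_4(\mu')$ be a finite-dimensional space with a given $L_2$-orthonormal basis $(\varphi_l)$, and let $\Pi$ be the orthogonal projection onto $\mathcal F$, applied in each mode.

LEMMA 2.2. *Assume that, for all $v$, all bounded $u$ and all $\varphi\in\mathcal F$,*

$$\|D_*v\|_1\le\Lambda\|v\|_1,\qquad \|Ku-\Pi Ku\|_2\le\frac{\|u\|_2}{4\sqrt\Lambda},\qquad \|\varphi\|_{4,\mu'}\le b_0\|\varphi\|_{2,\mu'}. \tag{2.2}$$

*Then (1.2) holds, and there is a $(\frac12,\,2\Lambda^{1/4}b_0)$-weak learner that calls $K$ and $U$ each*

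$$n_0:=\big\lceil16\Lambda|S|\dim\mathcal F/(\delta h^2)\big\rceil$$

*times per mode. A call to its output uses one draw from $D_a$ and one evaluation of a function of $\mathcal F$.*

*Proof of Lemma 2.2.* We have $P_*u\le D_*(K|u|)$ and $\|K|u|\|_1=\|u\|_1$, which gives (1.2).

In each mode, draw $n_0$ independent pairs $z_t\sim\mu'$, $x_t\sim K(z_t,\cdot)$, and set

$$\hat\varphi:=\sum_l\Big[\frac1{n_0}\sum_t\varphi_l(z_t)U(x_t)\Big]\varphi_l .$$

Each bracket estimates a coefficient of $\Pi K\bar U$ without bias and with variance at most $1/n_0$. By Markov's inequality and a union bound over the modes, $\|\hat\varphi-\Pi K\bar U\|_2\le h/(4\sqrt\Lambda)$ with probability at least $1-\delta$. Since $\|K\bar U\|_2\le\|\bar U\|_2\le h$, this implies

$$\|\hat\varphi-K\bar U\|_2\le h/(2\sqrt\Lambda),\qquad\|\hat\varphi\|_4\le2b_0h.$$

Let $f(x,a)$ return $\hat\varphi(z)$ with $z\sim D_a(x,\cdot)$. Jensen's inequality gives

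$$\max_a|P\bar U-\bar f|^2\le D_*\big((\hat\varphi-K\bar U)^2\big),\qquad \max_a\langle f\rangle^4\le D_*(\hat\varphi^4).$$

The first condition in (2.2) now yields (2.1). □

## 3. The algorithm and a componentwise performance bound

**3.1. Multilevel AVI.** The parameters are positive integers $N,J,M,M_0$ and a number $\theta\in(0,1)$. At stage $n$ the algorithm holds samplers $W_{n,0},\dots,W_{n,J}$ with values in $[0,1]$, where $W_{n,0}=0$. Their *increments* are the samplers

$$\Delta_{n,j}:=W_{n,j}-W_{n,j-1},\qquad 1\le j\le J.$$

It also stores a fit $f_{n,j}$ of each increment. At stage $0$, all these samplers are zero.

The samplers of stage $n+1$ are defined, for $1\le j\le J$, through

$$Y_{n+1,j}(x,a):=r(x,a)+\gamma\sum_{i=1}^{j-1}\frac1{M^{j-i}}\sum_{t=1}^{M^{j-i}}\Delta_{n,i}(y_{i,t})+\frac\gamma{M_0}\sum_{t=1}^{M_0}\sum_{i=j}^Jf_{n,i}(x,a), \tag{3.1}$$

where $y_{i,t}\sim P_a(x,\cdot)$, and all draws and calls are independent. The sampler $W_{n+1,j}(x)$ returns $\max_aY_{n+1,j}(x,a)$, clipped to $[0,1]$.

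For $1\le n\le N$, the fit $f_{n,j}$ is obtained by applying the weak learner to $\Delta_{n,j}$ at scale $\theta^{j-1}$. The final policy $\pi$ is stationary and randomized: in state $x$, it calls $Y_{N+1,J}(x,a)$ for every $a$ and plays a maximizer.

Only the fits are stored; the $W_{n,j}$ are recursive procedures. For $J=1$, this is ordinary fitted value iteration.

**3.2. Performance bound.** Regard the fits as fixed, and define

$$V_n:=\bar W_{n,J}=\sum_{j=1}^J\bar\Delta_{n,j},\qquad \varepsilon_n(x):=\mathbb E\max_a\big|Y_{n+1,J}(x,a)-(r+\gamma PV_n)(x,a)\big| .$$

LEMMA 3.1. *We have, componentwise,*

$$0\le V^*-V^\pi\le2H\gamma^{N+1}+2\sum_{i\ge0}\sum_{n=0}^N\gamma^{i+N-n}P_*^{\,i+N-n}\varepsilon_n. \tag{3.2}$$

*Proof of Lemma 3.1.* The clipped maximum is 1-Lipschitz for the maximum norm, and $\mathcal TV_n$ takes values in $[0,1]$. Hence $|V_{n+1}-\mathcal TV_n|\le\varepsilon_n$, and

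$$|V_{n+1}-V^*|\le\varepsilon_n+\gamma P_*(V_n-V^*).$$

Let $G(x):=V^*(x)-\mathbb E\,Q^*(x,\pi(x))$. Since $\pi(x)$ maximizes $Y_{N+1,J}(x,\cdot)$,

$$G\le2\,\mathbb E\max_a|Y_{N+1,J}-Q^*|\le2\varepsilon_N+2\gamma P_*(V_N-V^*)\le2\gamma^{N+1}+2\sum_{n=0}^N\gamma^{N-n}P_*^{N-n}\varepsilon_n .$$

The last step iterates the previous display, with $|V_0-V^*|\le1$. Finally, $V^*-V^\pi=\sum_i(\gamma P^\pi)^iG\le\sum_i\gamma^iP_*^iG$, where $P^\pi$ is the transition kernel of $\pi$. □

## 4. Approximation results in $L_2$-norm

**4.1. Propagation of errors.** To use (3.2), we must bound the powers of $P_*$, which is the role of the coefficients $c(m)$ in [13]. Here the existence of a weak learner is enough.

LEMMA 4.1. *Assume (1.2) and the existence of an $(\eta,b)$-weak learner. Let $C:=1+b^2/(1-\eta)^2$. Then $\|P_*^iu\|_2\le C\|u\|_2$ for all $u\ge0$ and all $i\ge0$.*

*Proof of Lemma 4.1.* By monotone convergence, we may take $u$ bounded. Set

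$$t:=\frac{b^2\|u\|_2}{2(1-\eta)},\qquad u':=(P_*u-t)_+ .$$

We claim that $\|u'\|_2\le\frac{1+\eta}2\|u\|_2$. If $\|u\|_2=0$, this follows from (1.2). Otherwise, apply the learner to the deterministic sampler $u/\sup u$ at scale $\|u\|_2/\sup u$. Rescaling the mean of a successful output gives a function $F$ on $X\times A$ with $\|Pu-F\|_2\le\eta\|u\|_2$ and $\|F\|_4\le b\|u\|_2$. Since $|F|\le t+F^2/(4t)$,

$$\|u'\|_2\le\frac{\|F\|_4^2}{4t}+\|Pu-F\|_2\le\frac{1+\eta}2\|u\|_2 .$$

Now $P_*u\le t+u'$, and $u'$ is bounded and non-negative. Repeating the construction gives $P_*^iu\le t_0+\dots+t_{i-1}+u_i$, where $\|u_i\|_2\le\|u\|_2$ and

$$\sum_lt_l\le\frac{b^2\|u\|_2}{2(1-\eta)}\sum_{l\ge0}\Big(\frac{1+\eta}2\Big)^l=\frac{b^2\|u\|_2}{(1-\eta)^2}.\qquad\square$$

**4.2. Performance of multilevel AVI.** An *elementary call* is an evaluation of $r$, a simulated transition, or a call to a stored fit.

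THEOREM 4.2. *Assume (1.2), and run multilevel AVI with an $(\eta,b)$-weak learner, confidence parameter $\delta/(NJ)$, and*

$$\theta:=\frac{1+\eta}2,\qquad\beta:=\frac{1-\eta}4,\qquad M:=\Big\lceil\frac{16|A|\Lambda}{\beta^2}\Big\rceil,\qquad M_0:=\Big\lceil\frac{|A|b^2}{2\beta^4}\Big\rceil .$$

*Then, with probability at least $1-\delta$,*

$$\|V^*-V^\pi\|_2\le2CH^2\theta^J+2H\gamma^{N+1}. \tag{4.1}$$

*A call to any $W_{n,j}$, or a decision of $\pi$, takes at most $JM_0(12|A|M)^J$ elementary calls.*

The bound (4.1) contains no approximation error of the function space. It is at most $\varepsilon$ for

$$N=\lceil H\log(4H/\varepsilon)\rceil,\qquad J=\big\lceil\log(4CH^2/\varepsilon)/\log(1/\theta)\big\rceil. \tag{4.2}$$

For these values, $(12|A|M)^J\le12|A|M\,(4CH^2/\varepsilon)^\alpha$ with $\alpha=\log(12|A|M)/\log(1/\theta)$. **The exponent $\alpha$ does not depend on the discount factor.**

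*Proof of Theorem 4.2.* We show by induction on $n$ that, as long as the earlier fits satisfy (2.1),

$$\|\langle\Delta_{n,j}\rangle\|_2\le\theta^{j-1},\qquad1\le j\le J. \tag{4.3}$$

The learner is then always called at a valid scale. By a union bound, all $NJ$ calls succeed with probability at least $1-\delta$.

At stage $0$, (4.3) and (2.1) are trivial. Assume both at stage $n$, and write

$$q_j:=\bar Y_{n+1,j},\qquad\sigma_j(x)^2:=\sum_a\operatorname{Var}Y_{n+1,j}(x,a).$$

By independence in (3.1),

$$\sigma_j^2\le|A|\Big[\sum_{i<j}M^{i-j}P_*\big(\langle\Delta_{n,i}\rangle^2\big)+\frac1{M_0}\Big(\sum_{i\ge j}\max_a\langle f_{n,i}\rangle\Big)^2\Big].$$

We take the $L_1$-norm and use (1.2), (4.3) and (2.1). As $\theta\ge\frac12$, $M\ge8$ and $1-\theta=2\beta$,

$$\|\sigma_j\|_2^2\le|A|\theta^{2(j-1)}\Big[\Lambda\sum_{l\ge1}(M\theta^2)^{-l}+\frac{b^2}{(1-\theta)^2M_0}\Big]\le|A|\theta^{2(j-1)}\Big[\frac{8\Lambda}M+\frac{b^2}{4\beta^2M_0}\Big].$$

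Therefore

$$\|\sigma_j\|_2\le\beta\theta^{j-1}. \tag{4.4}$$

For $j\ge2$, the means of two consecutive levels differ by one regression error:

$$q_j-q_{j-1}=\gamma\big(P\bar\Delta_{n,j-1}-\bar f_{n,j-1}\big).$$

The Lipschitz property of the clipped maximum and Minkowski's inequality give

$$\langle\Delta_{n+1,j}\rangle\le\sigma_j+\sigma_{j-1}+\max_a|q_j-q_{j-1}|.$$

Hence $\|\langle\Delta_{n+1,j}\rangle\|_2\le(2\beta+\eta)\theta^{j-2}=\theta^{j-1}$. For $j=1$, the bound holds because $\Delta_{n+1,1}\in[0,1]$. This proves (4.3).

Next, $r+\gamma PV_n-q_J=\gamma(P\bar\Delta_{n,J}-\bar f_{n,J})$. With (4.4), this gives $\|\varepsilon_n\|_2\le(\beta+\eta)\theta^{J-1}\le\theta^J$ for $0\le n\le N$. Lemmas 3.1 and 4.1 now yield (4.1).

Finally, the largest cost $c_j$ of a call at level $j$ satisfies $c_0=0$ and

$$c_j\le|A|\Big[1+JM_0+\sum_{i=1}^{j-1}M^{j-i}(1+c_i+c_{i-1})\Big].$$

Let $\Gamma:=12|A|M$, and suppose $c_i\le JM_0\Gamma^i$ for $i<j$. Then

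$$c_j\le2|A|JM_0+3|A|JM_0\Gamma^j\cdot\frac{2M}\Gamma\le JM_0\Gamma^j.\qquad\square$$

**4.3. Illustration on reversible dynamics.** Let $\mu$ be uniform on $\{-1,1\}^d$, with one mode. Each action applies an arbitrary bijection, after which every bit flips independently with probability $(1-\rho)/2$, where $0<\rho<1$.

Take for $\mathcal F$ the polynomials of degree at most $k$. The noise multiplies components of degree $i$ by $\rho^i$, and one may take $b_0=3^{k/2}$ [15, Chapters 2 and 9]. Thus (2.2) holds with $\Lambda=|A|$ as soon as $\rho^{k+1}\le1/(4\sqrt{|A|})$. This degree depends on neither $\varepsilon$ nor $\gamma$. For fixed $\rho$ and $|A|$, we obtain $\|V^*-V^\pi\|_2\le\varepsilon$ in time polynomial in $d$, $H$, $1/\varepsilon$ and $1/\delta$, whatever the reward.

## 5. Stable systems in high dimension

In the last example, an invariant measure and a suitable basis were given. For nonlinear contracting maps we have neither, and we must construct them.

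**5.1. Definition and main result.** From now on, a state is a pair $(s,x)\in S\times\mathbb R^d$, and $|\cdot|$ is the Euclidean norm. Each mode has a known list of at most $m$ successors. An *edge* is a triple $e=(s,a,s')$ in which $s'$ is a successor of $s$, and a *path* is a sequence of consecutive edges.

Under action $a$, the system pays $r(s,x,a)\in[0,1-\gamma]$. It draws a successor $s'\sim q(\cdot\,|\,s,x,a)$ and moves to $(s',x')$, where

$$x'=g_e(x)+\zeta,\qquad e=(s,a,s'),\qquad\zeta\sim\mathcal N(0,I_d).$$

The functions $r$ and $q$ are only assumed measurable.

DEFINITION 5.1. *Let $\kappa,R\ge1$. The system is $(\kappa,\lambda)$-**stable with range** $R$ if $|g_e(x)|\le R$ for all $e$ and $x$, and if, for every path $e_1,\dots,e_n$ and all $\xi_1,\dots,\xi_n\in\mathbb R^d$, the map $z_0\mapsto z_n$ defined by*

$$z_i=g_{e_i}(z_{i-1}+\xi_i) \tag{5.1}$$

*is $\kappa\lambda^n$-Lipschitz.*

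For $\lambda<1$, this is a uniform version of a negative top-Lyapunov exponent of the flow. It holds with $\kappa=1$ if every $g_e$ is $\lambda$-Lipschitz.

A controller observes the states, and may evaluate $r$ and $g_e$ and sample $q$ at arguments of its choice. Each such call counts as one operation. So does each real arithmetic operation, elementary function evaluation, and Gaussian or uniform draw.

THEOREM 5.2. *Fix $\kappa\ge1$, $\lambda\in(0,1)$, $m$ and $|A|$. There is a randomized controller with the following property. For every $(\kappa,\lambda)$-stable system with range $R$, every initial state $(s_0,x_0)$, every $\gamma\in[0,1)$ and every $\varepsilon\in(0,1)$, its expected discounted reward is at least*

$$V^*(s_0,x_0)-\varepsilon,$$

*and its total number of operations is bounded by a polynomial in $d$, $|S|$, $R$, $H$ and $1/\varepsilon$.*

The total includes training and all decisions, since the controller plays a fixed action after $O(H\log(2/\varepsilon))$ steps. Averaging independent simulated runs also approximates $V^*(s_0,x_0)$ in polynomial time.

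Noise of covariance $\sigma^2I_d$ reduces to our setting by replacing $R$ with $R/\sigma$. Unbounded $\lambda$-Lipschitz maps, such as affine ones, are also covered. Suppose $|x_0|\le R_0$ and $|g_e(0)|\le R_0$, and let $T=\lceil H\log(1/\varepsilon)\rceil$. With probability at least $1-\varepsilon$, the first $T$ disturbances have norm at most $\sqrt{dT/\varepsilon}$. On this event, composing each $g_e$ with the projection onto the ball of radius $(R_0+\sqrt{dT/\varepsilon})/(1-\lambda)$ changes none of the first $T$ steps, under any policy.

The next three subsections prepare the proof.

**5.2. A lifted MDP.** Add a mode $s_*$ which behaves like the state $(s_0,x_0)$ whatever the value of $x$. The maps on its outgoing edges are thus constant. Give it also a formal loop with map $0$, which is never taken and only serves to pad short paths. Stability is preserved.

Fix $L\ge1$, and put $\Lambda:=m|A|$ and $D:=dL$. Let $\mathcal W$ be the set of paths of length $L$, so that

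$$|\mathcal W|\le(|S|+1)(\Lambda+1)^L .$$

Let $w_*\in\mathcal W$ consist of $L$ formal loops.

For $w=(e_1,\dots,e_L)$ and $\xi=(\xi_1,\dots,\xi_L)\in\mathbb R^D$, let $\Phi_w(\xi)$ be the point $z_L$ given by (5.1) with $z_0=0$. Changing $\xi_i$ has the same effect as changing $z_{i-1}$, so $\Phi_w$ is $\kappa\lambda^{L-i+1}$-Lipschitz in $\xi_i$. By the Cauchy–Schwarz inequality, $\Phi_w$ is $\ell$-Lipschitz on $\mathbb R^D$, with

$$\ell:=\kappa/\sqrt{1-\lambda^2}\ \ge1 .$$

Fix an integer $\tau\ge2$. For a given $w$, consider the random vectors

$$\xi,\qquad x=\Phi_w(\xi)+\zeta,\qquad y=\sqrt{1-1/\tau}\;\xi+\xi^\circ/\sqrt\tau, \tag{5.2}$$

where $\xi,\zeta,\xi^\circ$ are independent standard Gaussians. The **refresh kernel** $\mathcal G_w$ acts on pairs $(\xi,x)$. It draws $y$ given $\xi$, then redraws $\xi$ from its conditional law given $(x,y)$. It leaves $x$ unchanged and preserves the law of $(\xi,x)$.

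The **lifted MDP** has states $(w,\xi,\zeta)\in\mathcal W\times\mathbb R^{D}\times\mathbb R^d$. Its modes are the paths $w$, and $\mu$ is the standard Gaussian measure on $\mathbb R^{D+d}$. A lifted state represents the pair $(s,x)$, where $s$ is the last mode of $w$ and $x=\Phi_w(\xi)+\zeta$, and it has the same rewards. A transition under action $a$ has three steps.

1. *Decision.* Draw $s'\sim q(\cdot\,|\,s,x,a)$. With $e=(s,a,s')$, set $w'=(e_2,\dots,e_L,e)$ and $\xi'=(\xi_2,\dots,\xi_L,\zeta)$.
2. *Noise.* Draw $x'\sim\mathcal N(\Phi_{w'}(\xi'),I_d)$.
3. *Refresh.* Apply $\mathcal G_{w'}$ to $(\xi',x')$ a total of $\tau$ times, obtaining $(\xi'',x')$. The new state is $(w',\xi'',x'-\Phi_{w'}(\xi''))$.

Step 1 defines $D_a$, and Steps 2–3 define $K$. Let $\mu'$ be the standard Gaussian measure on $\mathbb R^D$; then $K$ carries $\mu'$ to $\mu$. Moreover, $D_*v(w,\xi,\zeta)$ is at most the sum of $|v(w',\xi')|$ over at most $\Lambda$ possible edges $e$, and $\xi'$ has law $\mu'$ under $\mu$. Hence

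$$\|D_*v\|_1\le\Lambda\|v\|_1. \tag{5.3}$$

The original system would center $x'$ at $g_e(x)$. This point is the end of the recursion (5.1) along $w'$ with inputs $\xi'$, started from $g_{e_1}(\xi_1)$ instead of $0$. Consequently, in every lifted state,

$$|g_e(x)-\Phi_{w'}(\xi')|\le\kappa\lambda^LR. \tag{5.4}$$

The same quantity bounds the total variation distance between the two laws of $x'$.

**5.3. Polynomials of fixed degree give a weak learner.** We use three classical facts about a standard Gaussian vector $\xi$ [15, Chapters 9 and 11].

- The Poincaré inequality $\operatorname{Var}F(\xi)\le\mathbb E|\nabla F(\xi)|^2$ holds for Lipschitz $F$.
- If $F=\sum_iF_i$ is the Hermite decomposition by degree and $y$ is as in (5.2), then $\|\mathbb E[F(\xi)\,|\,y]\|_2^2=\sum_i(1-1/\tau)^i\|F_i\|_2^2$.
- A polynomial $\varphi$ of degree at most $k$ satisfies $\|\varphi\|_4\le3^{k/2}\|\varphi\|_2$.

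LEMMA 5.3. *Let $1\le k\le\tau$, and let $\Pi$ be the projection onto the polynomials of degree at most $k$ on $\mathbb R^D$. For every bounded function $u$ of the lifted state,*

$$\|Ku-\Pi Ku\|_2^2\le\frac{8\ell^2}k\,\|u\|_2^2 .$$

The bound depends on neither $d$, $L$ nor $\tau$, and $u$ may be discontinuous.

*Proof of Lemma 5.3.* Fix $w$ and drop it from the notation. Regard $u$ as a function of $(\xi,x)$, and let $\|\cdot\|$ be the $L_2$-norm on the probability space (5.2). Put

$$v:=\mathcal G^\tau u,\qquad\tilde v(x,y):=\mathbb E[v(\xi,x)\,|\,x,y],\qquad F(\xi):=Ku(\xi)=\mathbb E[v(\xi,x)\,|\,\xi].$$

We show that $F$ is close to a function of $y$.

Since $\mathcal Gv=\mathbb E[\tilde v\,|\,\xi,x]$, the operator $\mathcal G$ is self-adjoint with spectrum in $[0,1]$, and $\mathbb E[v\,\mathcal Gv]=\|\tilde v\|^2$. The spectral theorem gives

$$\|v-\tilde v\|^2=\mathbb E\big[u\,\mathcal G^{2\tau}(I-\mathcal G)u\big]\le\max_{0\le t\le1}t^{2\tau}(1-t)\,\|u\|^2\le\|u\|^2/\tau .$$

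Define $\psi(z,y):=\mathbb E_\zeta\,\tilde v(z+\zeta,y)$. As $\zeta$ is independent of $(\xi,y)$, the conditional expectations of $v$ and $\tilde v$ given $(\xi,y)$ are $F(\xi)$ and $\Psi:=\psi(\Phi(\xi),y)$. Thus

$$\|F-\Psi\|\le\|u\|/\sqrt\tau. \tag{5.5}$$

The function $\tilde v$ is bounded, so $\psi$ is smooth and Lipschitz in $z$, with $\nabla_z\psi(z,y)=\mathbb E_\zeta[\zeta\,\tilde v(z+\zeta,y)]$. The coordinates of $\zeta$ are orthonormal, and Bessel's inequality gives

$$|\nabla_z\psi(z,y)|^2\le\mathbb E_\zeta\,\tilde v(z+\zeta,y)^2 .$$

Given $y$, the vector $\xi$ is Gaussian with covariance $I_D/\tau$. We apply the Poincaré inequality to this conditional law, use that $\Phi$ is $\ell$-Lipschitz, and average over $y$:

$$\|\Psi-\mathbb E[\Psi\,|\,y]\|^2\le\frac{\ell^2}\tau\,\mathbb E\big|\nabla_z\psi(\Phi(\xi),y)\big|^2\le\frac{\ell^2}\tau\|\tilde v\|^2\le\frac{\ell^2}\tau\|u\|^2. \tag{5.6}$$

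The best approximation of $F$ by a function of $y$ is $\mathbb E[F\,|\,y]$. By (5.5), (5.6) and $\ell\ge1$,

$$\sum_i\big[1-(1-1/\tau)^i\big]\|F_i\|^2=\|F-\mathbb E[F\,|\,y]\|^2\le\frac{4\ell^2}\tau\|u\|^2 .$$

For $i>k$, the bracket is at least $1-\exp(-k/\tau)\ge k/(2\tau)$. Hence $\sum_{i>k}\|F_i\|^2\le8\ell^2\|u\|^2/k$. We conclude by taking the maximum over $w$. □

**5.4. Implementation of the refresh kernel.** Sampling $\xi$ given $x$ alone may be hard, since that law need not be log-concave. Given $(x,y)$, however, $\xi$ is confined to a small region. Write

$$c:=\sqrt{1-1/\tau}\;y,\qquad\varrho:=x-\Phi_w(c).$$

LEMMA 5.4. *Let $B\ge1$ and $\tau\ge\ell^2B^2D$.*

*(i) If $|\varrho|\le B$, the law of $\xi$ given $(x,y)$ can be sampled exactly by rejection. Each trial evaluates $\Phi_w$ once and is accepted with probability at least $\exp(-4)$.*

*(ii) Under (5.2), $\Pr(|\varrho|>B)\le2^D\exp(-B^2/8)$.*

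*Proof of Lemma 5.4.* Write $\xi=c+\nu/\sqrt\tau$ and $\omega(\nu):=\Phi_w(\xi)-\Phi_w(c)$. Then $|\omega(\nu)|\le|\nu|/(B\sqrt D)$. Given $(x,y)$, the density of $\nu$ is proportional to

$$\exp\big(-|\nu|^2/2+E(\nu)\big),\qquad E(\nu):=\varrho\cdot\omega(\nu)-|\omega(\nu)|^2/2 .$$

If $|\varrho|\le B$, we have

$$|\varrho\cdot\omega|\le|\nu|/\sqrt D\le1+|\nu|^2/(4D),\qquad|\omega|^2\le|\nu|^2/D.$$

Propose $\nu\sim\mathcal N\big(0,(1-\frac1{2D})^{-1}I_D\big)$, and accept with probability $\exp\big(E(\nu)-1-|\nu|^2/(4D)\big)$. This number is at most $1$ and is proportional to the ratio of the target density to the proposal density, so the sampler is exact. It is also at least $\exp(-2-|\nu|^2/D)$. Under the proposal, $\mathbb E|\nu|^2\le2D$, and Jensen's inequality proves (i).

Under (5.2), $\zeta$ and $\nu$ are independent standard Gaussians, and $\varrho=\zeta+\omega(\nu)$. Hence $|\varrho|^2\le2(|\zeta|^2+|\nu|^2)$ and $\mathbb E\exp(|\varrho|^2/8)\le2^{(d+D)/2}\le2^D$. Markov's inequality proves (ii). □

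**5.5. Proof of Theorem 5.2.** We construct a controller with loss at most $8\varepsilon$, which suffices. Set

$$T:=\lceil H\log(1/\varepsilon)\rceil,\qquad k:=\lceil128\Lambda\ell^2\rceil,$$

and let $L$ be the least positive integer with $T\kappa\lambda^LR\le\varepsilon$. Then $k$ is a constant and $L=O(\log(2RH/\varepsilon))$. Let $\mathcal F$ be the space of polynomials of degree at most $k$ on $\mathbb R^D$, with its Hermite basis. Both $|\mathcal W|$ and $\dim\mathcal F\le(D+1)^k$ are polynomial in the parameters of the theorem.

*Training.* For every $\tau\ge k$, (5.3) and Lemma 5.3 establish (2.2) with $b_0=3^{k/2}$. Lemma 2.2 therefore gives a $(\frac12,b)$-weak learner for the lifted MDP, where $b$ is a constant. Run multilevel AVI with the parameters (4.2) and $\delta=\varepsilon$. By Theorem 4.2, with probability at least $1-\varepsilon$, the resulting policy $\pi$ has loss at most $\varepsilon$ in the norm $\|\cdot\|_2$ of the lifted MDP.

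Call *ideal experiment* this training, followed by $T$ steps of $\pi$ in the lifted MDP from $(w_*,\xi,\zeta)$ with $(\xi,\zeta)\sim\mu$. Let $\mathcal M$ be its total number of elementary calls and regression samples. All scales given to the learner are at least $\varepsilon/(4CH^2)$. By Lemma 2.2 and Theorem 4.2, $\mathcal M$ is polynomially bounded. It is deterministic and **does not depend on $\tau$**.

*Reward of the ideal experiment.* Apply an optimal policy of the original system in the lifted MDP, through the represented pair $(s,x)$. By (5.4), its first $T$ steps can be coupled with those of the original system, except with probability $\varepsilon$. The rewards from time $T$ on contribute at most $\gamma^T\le\varepsilon$. So the optimal lifted value is at least $V^*(s_0,x_0)-2\varepsilon$ at every state of mode $w_*$.

Failure of the training, the loss of $\pi$, and stopping after $T$ steps each cost at most $\varepsilon$. The ideal experiment therefore earns at least $V^*(s_0,x_0)-5\varepsilon$ in expectation.

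*Running the experiment in polynomial time.* Take $\tau:=\lceil\ell^2B^2D\rceil+k$, with $B$ to be chosen. Perform each refresh by Lemma 5.4. Abort, and play a fixed action from then on, if $|\varrho|>B$ or if a rejection loop exceeds $\lceil\exp(4)\log(\mathcal M\tau/\varepsilon)\rceil$ trials. Until an abort, this reproduces the ideal experiment exactly. There are at most $\mathcal M\tau$ loops, so the second kind of abort has probability at most $\varepsilon$.

For the first kind, let $p(z)$ be the probability that an exact application of $K$ at the post-decision state $z$ meets some $|\varrho|>B$. The refresh kernel preserves the law (5.2), so Lemma 5.4(ii) gives

$$\|p\|_1\le\tau2^D\exp(-B^2/8).$$

In the ideal experiment, each application of $K$ occurs after at most $T+J$ decision steps, along a chain started from $\mu$ or $\mu'$ in a fixed mode. However the actions along this chain are chosen, (5.3) shows that each decision step multiplies the bound by at most $\Lambda$, while $K$ preserves the $L_1$-norm of non-negative functions. The first kind of abort thus has probability at most

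$$\mathcal M\,\Lambda^{T+J}\,\tau\,2^D\exp(-B^2/8).$$

This is at most $\varepsilon$ for some $B^2=O\big(D+T+J+\log(\mathcal M/\varepsilon)\big)$. With this choice, $\tau$ is polynomial, and so is the total number of operations. The expected reward is at least $V^*(s_0,x_0)-7\varepsilon$.

*Control of the original system.* The controller performs its training and its lookahead simulations in the lifted MDP, as above. It keeps a lifted state as its memory, initialized at $(w_*,\xi,\zeta)$ with $(\xi,\zeta)\sim\mu$. After playing $a$ and observing the true next state $(s',x')$, it forms $w'$ and $\xi'$ as in Step 1, then performs Step 3.

The only difference from the preceding experiment is the conditional law of the $T$ observed vectors $x'$. By (5.4), the two runs can be coupled except with probability $\varepsilon$. The expected reward is therefore at least $V^*(s_0,x_0)-8\varepsilon$. □

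## 6. Tightness of the assumptions

In this proof the range enters only through $L$. For fixed values of the other parameters, the cost is $|\mathcal W|^2$ times a power of $\log R$. Its exponent in $R$ is thus at most $2\log(m|A|+1)/\log(1/\lambda)+o(1)$. The next result shows that, for $m=2$, this exponent is optimal up to an absolute constant factor. It also shows that the condition $\lambda<1$ cannot be relaxed.

THEOREM 6.1. *Let $\lambda\in(0,1]$, $|A|\ge2$ and $T\ge1$. There is a family of $(1,\lambda)$-stable systems with*

$$m=2,\quad d=T|A|,\quad|S|=T+3,\quad H=2(T+1),\quad R=10Td^{3/2}\lambda^{-T},$$

*on which any controller with loss at most $1/4$ needs at least $|A|^T/5-1$ operations in the worst case.*

For $\lambda=1$, all parameters are polynomial in $T$ and the cost is exponential. For fixed $\lambda<1$ and $|A|$, the cost is at least $R^{\log|A|/\log(1/\lambda)-o(1)}$, although $d$, $|S|$ and $H$ are $O(\log R)$. Since $R$ is measured in units of the noise, no polynomial bound can be uniform in the noise level.

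*Proof of Theorem 6.1.* The modes are $0,\dots,T$ and two absorbing modes, *win* and *lose*. Only *win* pays a reward, equal to $1-\gamma$. Split $\mathbb R^d$ into $T$ blocks whose coordinates are indexed by $A$. Let $h:=10Td\lambda^{-T}$, and start in mode $0$ with $x_0=0$.

Mode $t<T$ leads to mode $t+1$. Under action $a$, its map sets block $t+1$ to $h$ times the unit vector of $a$. It clips every other coordinate to $[-h,h]$ and multiplies it by $\lambda$. All other maps are zero. These maps are $\lambda$-Lipschitz and bounded by $h\sqrt d=R$.

In mode $T$, read a word of $A^T$ from $x$ by taking the largest coordinate of each block. The next mode is *win* if this word equals a secret word, and *lose* otherwise. The secret indexes the family.

With probability at least $0.9$, the absolute values of the $Td$ noise coordinates sum to less than $10Td=\lambda^Th$. The word read is then the word played. Since $\gamma^{T+1}\ge\frac12$, the optimal value is at least $0.45$. A controller with loss at most $\frac14$ must therefore win with probability at least $\frac15$, for every secret.

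Draw the secret uniformly, and suppose the controller uses at most $n$ operations. Compare its run with a run on the system in which every word loses. In the latter run it tests at most $n$ words through calls to $q$, and one more through its actual trajectory. These words are independent of the secret, and the two runs coincide unless the secret is among them. Hence $\frac15\le(n+1)|A|^{-T}$. □

## 7. Conclusion

Theorem 5.2 shows that stable systems with Gaussian noise can be controlled near-optimally at a cost polynomial in both the dimension and the horizon, with no assumption on the reward beyond boundedness and measurability. For these systems, the two hypotheses of the $L_p$ theory of AVI, accurate fits and moderate concentration coefficients, are replaced by a condition on the dynamics alone. Theorem 4.2 applies more widely, to any MDP with a one-step concentration bound and a weak learner.

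This is a complexity result, and the algorithm is not practical as it stands. Its degree in $d$ is of order $m|A|\kappa^2/(1-\lambda^2)$, which we do not claim to be optimal. The controller also needs the model at decision time. It remains open whether the theorem extends to non-Gaussian noise, or to systems that contract only on average.
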